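\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Tb}[2]{\overline{T}_{#1,#2}}
\newcommand{\PF}[1]{\ensuremath{\mathrm{PF}_{#1}}}
\newcommand{\leIFR}{\leq_{s\text{-IFR}}}
\newcommand{\leIFRA}{\leq_{s\text{-IFRA}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Extremality of the Gamma distribution in the iterated failure rate ordering of large i.i.d.\ log-concave sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum of independent lifetimes with log-concave densities ages at least as fast as an exponential lifetime. We give the sharp form of this statement for $n\geq200$ identically distributed terms. Whatever the log-concave density, the sum lies between the Gamma distribution with shape $n$ and its reflection in the convex transform order and, for nonnegative terms, it precedes this Gamma distribution in every iterated failure rate order. Behind these orderings is the inequality $|\varphi'''|\leq2(n-1)^{-1/2}(\varphi'')^{3/2}$ for the negative log-density $\varphi$ of the sum, which is an equality for exponential terms and may fail for $n\leq4$. The proof shows that convolution powers of log-concave densities become totally positive of any given order after a number of steps that does not depend on the density. The orderings hold for every $n$ when the density is totally positive of order 3, and so do their star-shaped versions for all nonnegative log-concave terms.
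\end{abstract}

\section{Introduction}
Deciding which of two lifetimes ages faster, or which of two distributions is more skewed, is a basic question in reliability and in statistics. The standard answer is the convex transform order of van Zwet~\cite{vZ}, where $X\leq_cY$ means that $Y$ is distributed as an increasing convex function of $X$. Applying this definition to the iterated tails studied by Fagiuoli and Pellerey~\cite{FP} produces the $s$-IFR orders of Nanda, Hazra, Al-Mutairi and Ghitany~\cite{NHAG}. The case $s=1$ is the convex transform order, and in general it does not imply the following ones, as shown by Arab, Hadjikyriakou and Oliveira~\cite{AHO}.

These relations involve the inverse of a tail function, so they are known for rather few distributions. Van Zwet proved that Gamma distributions are ordered by their shape. Arab and Oliveira~\cite{AO} replaced the inversion by a count of sign changes between densities, and obtained $s$-IFR orderings, for every $s$, within the Gamma and Weibull families. The Beta family was treated by Arab, Oliveira and Wiklund~\cite{AOW}. All these arguments start from explicit densities.

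Let $\Gamma_\alpha$ denote a Gamma variable with shape $\alpha$ and scale 1. The relation $\Gamma_n\leq_c\Gamma_1$ says that adding exponential lifetimes speeds up ageing, and one may ask what remains of this for a sum $S_n$ of $n$ independent copies of an arbitrary variable with log-concave density. The convolution theorem of Barlow, Marshall and Proschan~\cite{BMP} gives $S_n\leq_c\Gamma_1$, a bound that does not improve with $n$. The best conceivable bound is $S_n\leq_c\Gamma_n$. It needs identically distributed terms: for exponential terms with unequal scales, the comparison of Yu~\cite{Yu} goes in the opposite direction. Some support for it comes from Bubeck and Eldan~\cite{BE}, who proved that the exponential maximizes the standardized third moment among log-concave distributions. Applied to exponential tilts, this means that the Cram\'er rate function is self-concordant, in the sense of Nesterov and Nemirovskii~\cite{NN}. That is information about the limit $n\to\infty$, and it does not give an ordering for any fixed $n$.

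We prove that, for every log-concave density and every $n\geq200$, the density $e^{-\varphi_n}$ of $S_n$ satisfies
\begin{equation}\label{eq:main}
|\varphi_n'''|\leq\frac{2}{\sqrt{n-1}}\,(\varphi_n'')^{3/2}
\end{equation}
in the interior of its support, and that
\begin{equation}\label{eq:main2}
-\Gamma_n\leq_cS_n\leq_c\Gamma_n .
\end{equation}
If the terms are nonnegative, then also $S_n\leIFR\Gamma_n$ for every $s\geq1$. There is no error term and no smoothness assumption, and exponential terms give equality in (\ref{eq:main}). A more general statement replaces $\Gamma_n$ by $\Gamma_{n\alpha}$ under a condition on the common density, which holds for the Weibull distribution with shape $\alpha\geq1$.

The proof has two parts. First, the differential operator that annihilates a Gamma density, when applied to the density of $S_n$, gives the convolution of the density of $S_{n-1}$ with a measure having at most two sign changes. Second, log-concavity only guarantees that a convolution respects one sign change, but we show that the $N$-fold convolution power of any log-concave density respects two as soon as $N\geq199$, and any prescribed number for $N$ large enough. The use of exponential tilting in this second part follows Odlyzko and Richmond~\cite{OR}, who proved eventual log-concavity of discrete convolution powers, and the uniform saddlepoint approximations of Jensen~\cite{Jen}. To pass from densities to iterated tails we use the sign counting of~\cite{AO}.

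Some restriction on $n$ is necessary in (\ref{eq:main}), as uniform terms violate it for $n=2,3,4$. We do not claim that 200 is optimal, and we have not been able to decide whether (\ref{eq:main2}) holds for all log-concave densities when $2\leq n\leq199$. For every $n$, we prove the orderings when the density is totally positive of order 3, and their star-shaped versions for all nonnegative log-concave terms.

Section~\ref{sec:def} contains the definitions and the convolution identity. Section~\ref{sec:tp} proves the total positivity of convolution powers, and Section~\ref{sec:ord} derives the ordering results. Section~\ref{sec:app} gives applications and discusses the assumptions.

\section{Definitions and basic representations}
\label{sec:def}
The words increasing and decreasing are used in the weak sense. We write $g_\alpha$ and $G_\alpha$ for the density and the distribution function of $\Gamma_\alpha$. For the iterated tails we take as definition the closed form given in~\cite{AO}.

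\begin{definition}\label{def:order}
Let $X$ be a nonnegative variable with density $f_X$ and finite moments, and let $s\geq1$ be an integer. The $s$-iterated tail of $X$ is
$$
\Tb{X}{s}(x)=\frac{1}{\dE X^{s-1}}\int_x^\infty(t-x)^{s-1}f_X(t)\,dt,\qquad x\geq0 .
$$
Given two such variables, put $c_s=\Tb{Y}{s}^{-1}\circ\Tb{X}{s}$, defined where $\Tb{X}{s}>0$. We write $X\leIFR Y$ if $c_s$ is convex, and $X\leIFRA Y$ if $c_s(x)/x$ is increasing. For variables of arbitrary sign, $X\leq_cY$ means that $c_1=F_Y^{-1}\circ F_X$ is convex in the interior of the support of $X$.
\end{definition}
Note that $X\leq_cY$ if and only if $-Y\leq_c-X$.

Let $\sigma$ be a finite alternating sequence of signs. A function $H$ has \emph{sign variation within} $\sigma$ if, whenever $H$ takes nonzero values of alternating signs at points $y_1<\dots<y_m$, these signs form a subsequence of $\sigma$. Thus, having sign variation within ``$+,-,+$'' means that ``$-,+,-$'' does not occur. For a signed measure $\mu$ the definition is applied to a version of $d\mu/d|\mu|$.

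\begin{lemma}\label{lem:int}
If $H$ is integrable and has sign variation within $\sigma$, then so has $V(x)=\int_x^\infty H(t)\,dt$.
\end{lemma}
\begin{proof}
Suppose that $V$ alternates in sign at $y_1<\dots<y_m$, and put $y_{m+1}=\infty$. The integral of $H$ over $(y_i,y_{i+1})$ is $V(y_i)-V(y_{i+1})$, which has the sign of $V(y_i)$. So $H$ takes this sign somewhere in that interval.
\end{proof}

A density $h$ is a \emph{P\'olya frequency function of order $k$}, or \PF{k}, if $\det[h(x_i-y_j)]_{i,j=1}^m\geq0$ for all $m\leq k$, $x_1<\dots<x_m$ and $y_1<\dots<y_m$. The \PF{2} densities are the log-concave ones, and each class \PF{k} is closed under convolution and under pointwise limits. We need two further classical facts.

\begin{theorem}[Karlin~\cite{Kar}, Chapters 5 and 2]\label{thm:karlin}
\ \begin{itemize}
\item[a)] Let $h$ be \PF{k}, $k\geq2$, and let $\mu$ be a finite signed measure with sign variation within a sequence $\sigma$ of length $k$. Then $h*\mu$ has sign variation within $\sigma$.
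\item[b)] Let $h$ be a smooth density on $\dR$ such that
$$
W_m(t)=\det\bigl[(-1)^jh^{(i+j)}(t)\bigr]_{i,j=0}^{m-1}>0
$$
for all $t\in\dR$ and $m=1,\dots,k$. Then $h$ is \PF{k}.
\end{itemize}
\end{theorem}

From now on $f=e^{-\varphi}$ is a log-concave density. The interior of its support is $(x_0,x_1)$, where $-\infty\leq x_0<x_1\leq\infty$, and $\varphi'$ is the right derivative of $\varphi$ on this interval. We denote by $f_n=e^{-\varphi_n}$ the $n$-fold convolution power of $f$, which is log-concave, and by $S_n$ a sum of $n$ independent variables with density $f$.

We compare $f$ with the translates of the Gamma densities of a given shape $\alpha\geq1$. For real $a<x_1$, put
$$
R_a(x)=-\frac{d}{dx}\log\frac{f(x)}{(x-a)^{\alpha-1}}=\varphi'(x)+\frac{\alpha-1}{x-a},\qquad\max(a,x_0)<x<x_1 .
$$
This function is constant exactly when $f$ is, on that interval, a multiple of $(x-a)^{\alpha-1}e^{-\theta x}$ for some $\theta$.

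\begin{definition}\label{def:G}
A log-concave density belongs to $\cG_\alpha$ if
\begin{itemize}
\item[(i)] $R_a$ is increasing for every real $a\leq x_0$;
\item[(ii)] $R_a-\theta$ has sign variation within ``$+,-,+$'' for every $a\in(x_0,x_1)$ and $\theta\in\dR$.
\end{itemize}
\end{definition}
When $\alpha=1$ we have $R_a=\varphi'$, so $\cG_1$ consists of all the log-concave densities. Condition (i) is void when $x_0=-\infty$.

\begin{lemma}\label{lem:sc}
Let $f\in\cG_\alpha$ with $\alpha>1$. If $\varphi$ is of class $C^3$ near a point $x\in(x_0,x_1)$, then $-\varphi'''(x)\leq2(\alpha-1)^{-1/2}\varphi''(x)^{3/2}$.
\end{lemma}
\begin{proof}
If $\varphi''(x)=0$, then $\varphi''$ has a minimum at $x$, so $\varphi'''(x)=0$. Otherwise, choose $a<x$ with $(x-a)^2=(\alpha-1)/\varphi''(x)$, so that $R_a'(x)=0$. Both (i) and (ii) exclude a strict local maximum of $R_a$. Hence
$$
0\leq R_a''(x)=\varphi'''(x)+\frac{2(\alpha-1)}{(x-a)^3}=\varphi'''(x)+\frac{2\varphi''(x)^{3/2}}{\sqrt{\alpha-1}} .
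$$
\end{proof}

Denote by $R_a^{(n)}(t)=\varphi_n'(t)+(n\alpha-1)/(t-a)$ the function associated with $f_n$ and the shape $n\alpha$. The next representation is the only place where we compare sums with different numbers of terms. It rests on the familiar fact that, given $S_n$, each term has conditional mean $S_n/n$.

\begin{lemma}\label{lem:rep}
Let $n\geq2$, $c<x_1$ and $\theta\in\dR$. Consider the finite signed measure $\mu_{c,\theta}$ that has density
\begin{equation}\label{eq:mu}
\bigl((x-c)(\varphi'(x)-\theta)+\alpha-1\bigr)f(x)
\end{equation}
on $(x_0,x_1)$, and masses $(c-x_0)f(x_0+)$ at $x_0$ and $(x_1-c)f(x_1-)$ at $x_1$ whenever these points are finite. Then, for almost every $t$ in the domain of $R_{nc}^{(n)}$,
\begin{equation}\label{eq:rep}
(t-nc)\,f_n(t)\,\bigl(R_{nc}^{(n)}(t)-\theta\bigr)=n\,(f_{n-1}*\mu_{c,\theta})(t).
\end{equation}
\end{lemma}
\begin{proof}
Let $D$ denote the derivative in the sense of distributions. Then
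$$
\mu_{c,\theta}=-(x-c)Df-\theta(x-c)f+(\alpha-1)f .
$$
This measure is finite because $f$ is bounded and unimodal, with exponentially decreasing tails. By the symmetry of the $n$ terms,
$$
(t-nc)f_n=n\,f_{n-1}*\bigl((x-c)f\bigr).
$$
Differentiating, we get
$$
(t-nc)Df_n=n\,f_{n-1}*\bigl((x-c)Df\bigr)+(n-1)f_n .
$$
These two identities give
$$
n\,f_{n-1}*\mu_{c,\theta}=-(t-nc)Df_n-\theta(t-nc)f_n+(n\alpha-1)f_n .
$$
As $Df_n=-\varphi_n'f_n$ on $(nx_0,nx_1)$, this is (\ref{eq:rep}).
\end{proof}

\section{Total positivity of convolution powers}
\label{sec:tp}
The measure $\mu_{c,\theta}$ will have two sign changes, so to exploit (\ref{eq:rep}) we need $f_{n-1}$ to be \PF{3}. A log-concave density need not have this property. We show that its convolution powers acquire it, starting with some estimates that are uniform over the log-concave class. The moment comparison in the next proof goes back to Karlin, Proschan and Barlow~\cite{KPB}.

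\begin{lemma}\label{lem:cf}
Let $X$ have a log-concave density, mean $0$, variance $1$ and characteristic function $\psi$. Put $\rho=21/25$. Then:
\begin{itemize}
\item[a)] $1-\xi^2\leq|\psi(\xi)|^2\leq1-\xi^2+\xi^4$ for all $\xi$;
\item[b)] $|\psi(\xi)|^2\leq\min(\rho,1/|\xi|)$ if $\xi^2\geq1/5$;
\item[c)] $\mathrm{Re}\,\psi(\xi)>0$ and $|\arg\psi(\xi)|\leq\frac59|\xi|^3$ if $\xi^2\leq1/5$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Y$ be the difference of two independent copies of $X$. It has an even log-concave density $p$ and variance 2, and $|\psi(\xi)|^2=\dE\cos\xi Y$. On $(0,\infty)$, the function $d(y)=p(y)-\frac12e^{-y}$ has sign variation within ``$-,+,-$'' and is orthogonal to $1$ and to $y^2$. So either $d$ vanishes identically, or it changes sign at exactly two points $y_1<y_2$. In the second case $d\leq0$ near the origin and $\int_0^\infty(y^2-y_1^2)(y^2-y_2^2)d(y)\,dy\leq0$. In both cases,
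$$
p(0)\leq\tfrac12\qquad\mbox{and}\qquad\dE Y^4\leq24 .
$$
Now a) follows from $1-\frac{x^2}2\leq\cos x\leq1-\frac{x^2}2+\frac{x^4}{24}$.

Being symmetric and unimodal, $Y$ is distributed as $ZU$, where $Z>0$ is independent of $U$, and $U$ is uniform on $[-1,1]$. Then $\dE Z^{-1}=2p(0)\leq1$, $\dE Z^2=6$ and $\dE Z^4\leq120$. In particular,
$$
|\psi(\xi)|^2=\dE\,\frac{\sin\xi Z}{\xi Z}\leq\frac1{|\xi|} .
$$
Let $b(x)=\frac{x^2}6-\frac{x^4}{120}$ for $0\leq x\leq\sqrt{10}$, and $b(x)=\frac56$ for $x>\sqrt{10}$. This function is increasing, and $b(x)\geq\frac{x^2}6-\frac{x^4}{120}$ for all $x\geq0$. Moreover $b(x)\leq1-\frac{\sin x}{x}$, by Taylor's formula when $x\leq\sqrt{10}$, and because $\frac{\sin x}x\leq\frac1{2\pi}$ when $x\geq\pi$. So, for $\xi^2\geq1/5$,
$$
1-|\psi(\xi)|^2\geq\dE\,b(Z/\sqrt5)\geq\tfrac15-\tfrac1{25}=1-\rho ,
$$
which proves b).

Finally, $\dE Y^4=2\dE X^4+6$ gives $\dE X^4\leq9$, hence $\dE|X|^3\leq3$ by the Cauchy--Schwarz inequality. Therefore $|\mathrm{Im}\,\psi(\xi)|=|\dE(\sin\xi X-\xi X)|\leq|\xi|^3/2$. For $\xi^2\leq1/5$ we also have $\mathrm{Re}\,\psi(\xi)\geq1-\xi^2/2\geq9/10$, and c) follows.
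\end{proof}

\begin{theorem}\label{thm:tp}
For every $k\geq2$ there is an integer $N_k$ such that $f_N$ is \PF{k} for every log-concave density $f$ and every $N\geq N_k$. One may take $N_3=199$.
\end{theorem}
\begin{proof}
We assume throughout that $N\geq199$.

\smallskip\noindent\textit{Step 1. Reduction to the mean.}
Restrict $f$ to $[-M,M]$, normalize it, and convolve it with a centred normal density of variance $1/M$. The resulting log-concave densities converge to $f$ in $L^1$ and in $L^2$ as $M\to\infty$, so their $N$-fold convolution powers converge uniformly to $f_N$. It is therefore enough to consider a density $f$ of this form. Then $f_N$ is smooth, the tilted densities proportional to $e^{\lambda x}f(x)$ exist for all $\lambda\in\dR$ and are log-concave, and their means cover $\dR$.

We verify the condition of Theorem~\ref{thm:karlin}\,b) for $h=f_N$ at a given point $t$. Tilting $f$ multiplies the kernel $h(x-y)$ by a constant times $e^{\lambda x}e^{-\lambda y}$, so it does not change the sign of $W_m(t)$. Neither does an increasing affine change of variable. After choosing the tilt with mean $t/N$ and standardizing, we may thus assume that $t=0$ and that $f$ has mean 0 and variance 1.

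Let $B=[(-1)^jh^{(i+j)}(0)]_{i,j=0}^{k-1}$. For a real vector $v$, put $P(x)=\sum_{j<k}v_jx^j$. Fourier inversion gives
\begin{equation}\label{eq:form}
v^{\top}Bv=\frac1{2\pi}\int_{\dR}|P(\mathrm{i}\xi)|^2\,\mathrm{Re}\,\psi(\xi)^N\,d\xi .
\end{equation}
If this is positive for all $v\neq0$, then no leading principal submatrix of $B$ has a real eigenvalue $\leq0$, and so $W_1(0),\dots,W_k(0)$ are positive.

\smallskip\noindent\textit{Step 2. A lower bound that does not depend on $f$.}
Write $z=\sqrt N\,\xi$ and $\beta=0.87$. We claim that, for all $z$,
\begin{equation}\label{eq:L}
\mathrm{Re}\,\psi(\xi)^N\geq L_N(z)=\Bigl(1-\frac{z^4}{2N}\Bigr)e^{-z^2/2}-\frac{25z^6}{162N}\,e^{-\beta z^2/2}-E_N(z),
\end{equation}
where $E_N(z)=\min(\rho,1/|\xi|)^{N/2}$ if $\xi^2>1/5$, and $E_N(z)=0$ otherwise.

If $\xi^2>1/5$, then $z^4/(2N)>N/50>1$, so the first term of $L_N$ is negative and the claim follows from Lemma~\ref{lem:cf}\,b). Let now $\xi^2\leq1/5$. Using Lemma~\ref{lem:cf}\,a), the inequality $(1-u)e^u\geq1-u^2$ for $u\leq1$, and Bernoulli's inequality, we find
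$$
|\psi(\xi)|^N\geq(1-\xi^2)^{N/2}\geq e^{-z^2/2}(1-\xi^4)^{N/2}\geq\Bigl(1-\frac{z^4}{2N}\Bigr)e^{-z^2/2}.
$$
The function $\log(1-u+u^2)$ is convex on $[0,1/5]$, so on this interval it is at most $5u\log\rho\leq-\beta u$. Hence $|\psi(\xi)|^N\leq e^{-\beta z^2/2}$. Moreover, Lemma~\ref{lem:cf}\,c) gives
$$
1-\cos(N\arg\psi(\xi))\leq\frac{N^2}2\cdot\frac{25}{81}\,\xi^6=\frac{25z^6}{162N}.
$$
As $\mathrm{Re}\,\psi^N=|\psi|^N-|\psi|^N(1-\cos(N\arg\psi))$, the claim is proved.

\smallskip\noindent\textit{Step 3. Positivity of the quadratic form.}
By (\ref{eq:form}) and (\ref{eq:L}), it remains to show that
$$
Q_N(P)=\frac1{\sqrt{2\pi}}\int_{\dR}|P(\mathrm{i}z)|^2L_N(z)\,dz
$$
is positive definite on the real polynomials of degree less than $k$. For even $j\leq2k-2$ and $N>4k$, let $\ell_j$ and $e_j$ be the integrals of $z^jL_N(z)/\sqrt{2\pi}$ and $z^jE_N(z)/\sqrt{2\pi}$ over $\dR$. With $(-1)!!=1$, we have
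\begin{equation}\label{eq:lj}
\ell_j=(j-1)!!-\frac1N\left(\frac{(j+3)!!}2+\frac{25\,(j+5)!!}{162\,\beta^{(j+7)/2}}\right)-e_j .
\end{equation}
Splitting the integral defining $e_j$ at $|\xi|=1/\rho$, we obtain
\begin{equation}\label{eq:ej}
0\leq e_j\leq\sqrt{\frac2\pi}\;N^{(j+1)/2}\rho^{N/2-j-1}\left(\frac1{j+1}+\frac1{N/2-j-1}\right).
\end{equation}
So $\ell_j$ converges to the corresponding standard normal moment as $N\to\infty$. The forms $Q_N$, which do not depend on $f$, therefore converge to a positive definite form on a space of finite dimension. This proves that $N_k$ exists.

Let $k=3$. For $j=4$, the right side of (\ref{eq:ej}) decreases for $N\geq199$, and is less than $0.007$ at $N=199$. Since $E_N$ vanishes on $[-1,1]$, we have $e_0\leq e_2\leq e_4<0.007$. From (\ref{eq:lj}), with $\beta^{-7/2}<1.63$, $\beta^{-9/2}<1.88$ and $\beta^{-11/2}<2.152$, it follows that
\begin{align*}
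\ell_0&\geq1-5.3/N-0.007>0.96,\\
1>\ell_2&\geq1-38/N-0.007>0.8,\\
\ell_4&\geq3-367/N-0.007>1.14 .
\end{align*}
Thus $\ell_0\ell_4>1>\ell_2^2$. For $P(x)=v_0+v_1x+v_2x^2$,
$$
Q_N(P)=\ell_0v_0^2-2\ell_2v_0v_2+\ell_4v_2^2+\ell_2v_1^2 ,
$$
which is positive unless $P=0$.
\end{proof}

\section{Iterated failure rate ordering of sums}
\label{sec:ord}
We first show that convolution powers multiply the index of the class $\cG_\alpha$, exactly as they multiply the shape of a Gamma distribution.

\begin{theorem}\label{thm:mult}
Let $f$ be a log-concave density, $\alpha\geq1$ and $n\geq2$.
\begin{itemize}
\item[a)] If $f$ satisfies condition (i) of Definition~\ref{def:G} with index $\alpha$, then $f_n$ satisfies it with index $n\alpha$.
\item[b)] If $f\in\cG_\alpha$ and $f_{n-1}$ is \PF{3}, then $f_n\in\cG_{n\alpha}$.
\end{itemize}
\end{theorem}
\begin{proof}
The factor $(t-nc)f_n(t)$ in (\ref{eq:rep}) is positive, and $R_{nc}^{(n)}$ is right continuous. So any restriction on the sign variation of $f_{n-1}*\mu_{c,\theta}$ applies to $R_{nc}^{(n)}-\theta$ as well. Note also that, for $x>c$, the density (\ref{eq:mu}) equals $(x-c)f(x)(R_c(x)-\theta)$.

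a) Let $c\leq x_0$. The mass of $\mu_{c,\theta}$ at $x_0$ is nonpositive, its mass at $x_1$ is nonnegative and, by (i), its density has sign variation within ``$-,+$''. So the sign variation of $\mu_{c,\theta}$ is within ``$-,+$''. As $f_{n-1}$ is \PF{2}, Theorem~\ref{thm:karlin}\,a) shows that the same is true of $R_{nc}^{(n)}-\theta$. This holds for every $\theta$, so $R_{nc}^{(n)}$ is increasing.

b) By a), only (ii) needs to be verified. Let $x_0<c<x_1$. Both point masses of $\mu_{c,\theta}$ are now nonnegative. We separate two cases.
\begin{description}
\item[{\rm\textit{Case 1} ($\theta\geq\varphi'(c)$)}] For $x\leq c$ we have $(x-c)(\varphi'(x)-\theta)\geq0$, so the density (\ref{eq:mu}) is nonnegative there. For $x>c$, its sign variation is within ``$+,-,+$'', by (ii). Hence the sign variation of $\mu_{c,\theta}$ is within ``$+,-,+$''. As $f_{n-1}$ is \PF{3}, so is the sign variation of $R_{nc}^{(n)}-\theta$.
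\item[{\rm\textit{Case 2} ($\theta<\varphi'(c)$)}] The measure $\mu_{c,\varphi'(c)}$ is nonnegative, because $\varphi'$ is increasing. By (\ref{eq:rep}), $R_{nc}^{(n)}\geq\varphi'(c)>\theta$, and there is no sign change.
\end{description}
Every point of $(nx_0,nx_1)$ has the form $nc$, so the proof is complete.
\end{proof}

Next we translate membership of $\cG_\alpha$ into orderings, by the method of~\cite{AO}.

\begin{theorem}\label{thm:crit}
Let $X$ have a log-concave density $f$, and let $\alpha\geq1$.
\begin{itemize}
\item[a)] If $f\in\cG_\alpha$, then $X\leq_c\Gamma_\alpha$. If, in addition, $X\geq0$, then $X\leIFR\Gamma_\alpha$ for every $s\geq1$.
\item[b)] If $X\geq0$ and $f$ satisfies condition (i) of Definition~\ref{def:G}, then $X\leIFRA\Gamma_\alpha$ for every $s\geq1$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $s$, assuming that $X\geq0$ if $s\geq2$. For $\theta>0$ and $a<x_1$, put
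$$
H(t)=\frac{f(t)}{\dE X^{s-1}}-\frac{\theta^sg_\alpha(\theta(t-a))}{\dE\Gamma_\alpha^{s-1}},\qquad V(x)=\int_x^\infty(t-x)^{s-1}H(t)\,dt .
$$
Up to a positive factor, $V$ is obtained from $H$ by $s$ integrations as in Lemma~\ref{lem:int}. At the points $x\geq a$ of the domain of $c_s=\Tb{\Gamma_\alpha}{s}^{-1}\circ\Tb{X}{s}$, we have $V(x)=\Tb{X}{s}(x)-\Tb{\Gamma_\alpha}{s}(\theta(x-a))$, which has the sign of $\theta(x-a)-c_s(x)$.

On $(\max(a,x_0),x_1)$, the sign of $H$ is that of the logarithm of the ratio of its two terms. This logarithm is locally Lipschitz, with right derivative $\theta-R_a$. If $a\leq x_0$, it is concave by (i), and $H\leq0$ outside $[x_0,x_1]$. So
\begin{equation}\label{eq:pat1}
\mbox{the sign variation of $H$ is within ``$-,+,-$'' if $a\leq x_0$.}
\end{equation}
If $a>x_0$ and (ii) holds, the derivative does not have signs ``$+,-,+$'', so the logarithm does not have signs ``$-,+,-,+$''. As $H\geq0$ to the left of $a$ and $H\leq0$ to the right of $x_1$,
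\begin{equation}\label{eq:pat2}
\mbox{the sign variation of $H$ is within ``$+,-,+,-$'' if $a>x_0$.}
\end{equation}
(The values of $H$ at $a$, $x_0$ and $x_1$ may be taken to be zero.) By Lemma~\ref{lem:int}, the successive integrals of $H$ inherit these properties.

a) Suppose that $c_s$ is not convex. Then there are points $y_1<y_2<y_3$ and a straight line that lies above $c_s$ at $y_1$ and $y_3$, and below it at $y_2$. Since $c_s$ is increasing and nonnegative, this line has the form $\theta(x-a)$, with $\theta>0$ and $a<y_1$. So $V$ has signs ``$+,-,+$'' at $y_1,y_2,y_3$. If $a\leq x_0$, this contradicts (\ref{eq:pat1}). If $a>x_0$, then $V(a)=\Tb{X}{s}(a)-1<0$, so $V$ has signs ``$-,+,-,+$'', which contradicts (\ref{eq:pat2}).

b) Suppose that $c_s(x)/x$ is not increasing. Taking $a=0\leq x_0$ and a suitable $\theta>0$, we find $0<y_1<y_2$ with $V(y_1)<0<V(y_2)$. As $V(0)=V(\infty)=0$, the function $-V'$ has signs ``$+,-,+$''. But $-V'$ is a positive multiple of the $(s-1)$-fold integral of $H$, so this contradicts (\ref{eq:pat1}).
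\end{proof}

We may now prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be a log-concave density.
\begin{itemize}
\item[a)] If $n\geq200$, then, on $(nx_0,nx_1)$,
$$
|\varphi_n'''|\leq\frac2{\sqrt{n-1}}\,(\varphi_n'')^{3/2}.
$$
Equality holds everywhere when $f$ is exponential.
\item[b)] Assume that $n\geq200$, or that $f$ is \PF{3} and $n\geq1$. Then $-\Gamma_n\leq_cS_n\leq_c\Gamma_n$. More generally, if $f\in\cG_\alpha$, $\alpha\geq1$, then $S_n\leq_c\Gamma_{n\alpha}$ and, when $x_0\geq0$, $S_n\leIFR\Gamma_{n\alpha}$ for every $s\geq1$. In particular, $S_n\leIFR\Gamma_n$ whenever $x_0\geq0$.
\item[c)] If $x_0\geq0$, then, for every $n\geq1$, the function $f_n(t)/t^{n-1}$ is log-concave on $(0,\infty)$, and $S_n\leIFRA\Gamma_n$ for every $s\geq1$.
\end{itemize}
\end{theorem}
\begin{proof}
Under either assumption in b), and for $n\geq2$, the density $f_{n-1}$ is \PF{3}, by Theorem~\ref{thm:tp} or by closure under convolution. So Theorem~\ref{thm:mult} shows that $f\in\cG_\alpha$ implies $f_n\in\cG_{n\alpha}$, an implication that is trivial for $n=1$. The upper bounds in b) now follow from Theorem~\ref{thm:crit}\,a), the choice $\alpha=1$ being always available. The density $f(-x)$ satisfies the same assumptions, so $-S_n\leq_c\Gamma_n$, that is, $-\Gamma_n\leq_cS_n$.

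For $n\geq200$, Lemma~\ref{lem:cf}\,b) shows that the characteristic function of $S_n$ is $O(|\xi|^{-100})$, so $f_n$ is of class $C^3$. Applying Lemma~\ref{lem:sc} to $f_n(t)$ and to $f_n(-t)$, which both belong to $\cG_n$, we obtain a). For the standard exponential density, $\varphi_n''(t)=(n-1)/t^2$ and $\varphi_n'''(t)=-2(n-1)/t^3$, which gives the equality.

Finally, c) follows from Theorem~\ref{thm:mult}\,a) with $\alpha=1$ and from Theorem~\ref{thm:crit}\,b).
\end{proof}

\begin{remark}
The normal, logistic, Laplace and Gumbel densities, as well as the densities of finite linear combinations of independent exponential variables, are \PF{k} for every $k$ (see~\cite{Kar}). For them, part b) has no restriction on $n$.
\end{remark}

\section{Some applications}
\label{sec:app}

\subsection{Skewness and ageing of log-concave sums}
By Theorem~\ref{thm:main}\,b), under its assumptions, any measure of skewness that respects the convex transform order is maximized, over the sums of $n$ terms, by exponential terms. We record three instances. Let $Q_n$ and $r_n$ be the quantile and failure rate functions of $S_n$, and let $q_n$ and $\gamma_n$ be those of $\Gamma_n$.

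\begin{corollary}
Let $f$ be log-concave and $n\geq200$.
\begin{itemize}
\item[a)] For $0<u<v<w<1$,
$$
\frac{q_n(1-v)-q_n(1-w)}{q_n(1-u)-q_n(1-v)}\leq\frac{Q_n(w)-Q_n(v)}{Q_n(v)-Q_n(u)}\leq\frac{q_n(w)-q_n(v)}{q_n(v)-q_n(u)} .
$$
\item[b)] $\dP(\Gamma_n>n)\leq\dP(S_n>\dE S_n)\leq\dP(\Gamma_n<n)$.
\item[c)] For $0<u<1$,
$$
\frac{r_n'}{r_n^2}(Q_n(u))\geq\frac{\gamma_n'}{\gamma_n^2}(q_n(u)).
$$
\end{itemize}
Each bound is attained by exponential terms or by their negatives.
\end{corollary}
\begin{proof}
The function $c=q_n\circ Q_n^{-1}$ is convex, and $c(S_n)$ is distributed as $\Gamma_n$. Comparing the slopes of two consecutive chords of $c$ gives the upper bound in a). Jensen's inequality gives $c(\dE S_n)\leq n$, hence the lower bound in b). The other two bounds follow on replacing $S_n$ by $-S_n$. For c), write $c'=r_n/(\gamma_n\circ c)$ and use $(\log c')'\geq0$.
\end{proof}

Part c) is a quantitative form of the closure theorem of~\cite{BMP}, which only asserts that $r_n'\geq0$.

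\subsection{Sums of Weibull variables}
Sums of Weibull variables have no simple density, but the condition $f\in\cG_\alpha$ only concerns a single term.

\begin{lemma}\label{lem:ex}
Let $f(x)=Cx^{\alpha-1}e^{-A(x)}$ on $(0,\infty)$, where $\alpha\geq1$, $A$ is convex and of class $C^2$, and $x^2A''(x)$ is increasing. Then $f\in\cG_\alpha$.
\end{lemma}
\begin{proof}
The density is log-concave, and
$$
(x-a)^2R_a'(x)=\Bigl(1-\frac ax\Bigr)^2\bigl(\alpha-1+x^2A''(x)\bigr)-(\alpha-1).
$$
If $a\leq0$, this is nonnegative. If $a>0$, it is increasing for $x>a$, so $R_a$ first decreases and then increases.
\end{proof}

\begin{proposition}
Let $f(x)$ be proportional to $x^{\alpha-1}e^{-x^p}$ on $(0,\infty)$, with $\alpha\geq1$ and $p\geq1$. This includes the Weibull distributions with shape $\alpha\geq1$. For every $s\geq1$, we have $S_n\leIFR\Gamma_{n\alpha}$ if $n\geq200$, and $S_n\leIFRA\Gamma_{n\alpha}$ for all $n$. For $s=1$, neither relation holds with a shape larger than $n\alpha$.
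\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ex}, $f\in\cG_\alpha$. The first relation follows from Theorem~\ref{thm:main}\,b), and the second from Theorems~\ref{thm:mult}\,a) and~\ref{thm:crit}\,b). As $t\to0$, $\dP(S_n\leq t)$ is asymptotic to a positive multiple of $t^{n\alpha}$. Hence $G_\nu^{-1}(\dP(S_n\leq t))/t\to\infty$ if $\nu>n\alpha$, which excludes both relations with $\Gamma_\nu$.
\end{proof}

\begin{remark}
For $\alpha'\geq\alpha\geq1$, Lemma~\ref{lem:ex} with $A(x)=x-(\alpha'-\alpha)\log x$ gives $g_{\alpha'}\in\cG_\alpha$. So Theorem~\ref{thm:crit} contains the ordering $\Gamma_{\alpha'}\leIFR\Gamma_\alpha$ of Proposition~1 in~\cite{AO}.
\end{remark}

\subsection{On the assumptions}
We finish by showing that none of the three main assumptions can simply be dropped.

\smallskip\noindent\textit{The number of terms.}
Let $f$ be uniform on $[0,1]$. Then $f_n\notin\cG_n$ for $n=2,3,4$.
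\begin{itemize}
\item For $n=2$, the function $\varphi_2'(t)+(t-\frac12)^{-1}$ jumps upwards at $t=1$, where its right derivative is $-3$. This contradicts (ii).
\item For $n=3$, $\varphi_3''$ jumps from 8 to 2 at $t=2$, so $\varphi_3'(t)+2(t-\frac54)^{-1}$ has a strict local maximum there.
\item For $n=4$, at $t=3-$ we have $\varphi_4''=3$ and $\varphi_4'''=-18$, while the right side of (\ref{eq:main}) equals 6.
\end{itemize}
The optimal threshold in Theorem~\ref{thm:main}\,a) thus lies between 5 and 200. These examples do not disprove (\ref{eq:main2}), which remains open for general log-concave densities when $2\leq n\leq199$.

\smallskip\noindent\textit{Identical distributions.}
Let $X_1,\dots,X_n$ be independent standard exponential variables, $n\geq2$. The sum $X_1+\varepsilon(X_2+\dots+X_n)$ converges to $X_1$ as $\varepsilon\to0$, and $X_1\leq_c\Gamma_n$ is false. Since pointwise limits preserve convexity, this sum does not precede $\Gamma_n$ when $\varepsilon$ is small.

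\smallskip\noindent\textit{Log-concavity.}
An increasing failure rate is not sufficient, for any $n\geq2$. Let the terms be supported on $[-M,\infty)$, with failure rate $\delta<1$ on $[-M,0)$ and 1 on $[0,\infty)$. For $-M<t<0$,
$$
\lim_{\delta\to0}\frac{\dP(S_n\leq t)}\delta=n\int_0^{t+M}G_{n-1}(y)\,dy ,
$$
while $G_n^{-1}(u)\sim(n!\,u)^{1/n}$ as $u\to0$. If $S_n\leq_c\Gamma_n$ held for all $M$ and $\delta$, the function $\bigl(\int_0^xG_{n-1}(y)\,dy\bigr)^{1/n}$ would be convex on $(0,\infty)$. This is impossible, as it is strictly increasing and bounded by $x^{1/n}$.

\end{document}
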